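# Gaussian Universality for Semi-Bandits with Dependent and Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial semi-bandits with multivariate sub-Gaussian outcomes, where the arms may be dependent and an adversary may change the noise law in every round. Regret bounds for sub-Gaussian outcomes are usually proved one policy at a time. We derive them from the Gaussian case for all policies at once. A polynomial-time filter, placed between the environment and any policy, plays each requested action once and returns a synthetic outcome. After an initialization whose length does not depend on the horizon, every event about the infinite trajectory is at most $1+\eta$ times as likely as under exactly Gaussian noise, with covariance $1+\eta$ times the sub-Gaussian matrix. Instance-dependent, minimax, Bayesian and high-probability guarantees therefore transfer, with an arbitrarily small loss in their leading constants. The result extends to contextual linear bandits in which no action is available twice. For bounded outcomes of unknown law, the true covariance can replace the sub-Gaussian matrix.

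## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent repeatedly selects one of $n$ arms and observes a noisy version of its mean. Its regret is the expected reward lost relative to the best arm. The theory is sharpest for Gaussian noise, where likelihoods and posteriors are explicit. In applications the noise law is rarely known, so one assumes only that it is sub-Gaussian.

This paper concerns the combinatorial extension (CMAB). The agent selects an action $A_t$ from a family $\mathcal A$ of subsets of $[n]$ of size at most $m$, and observes the outcome of each arm in $A_t$. The dependence between outcomes now affects the regret. Perrault, Boursier, Perchet and Valko (2020) distinguish three settings, all i.i.d. over time:

- **(i)** the outcomes are sub-Gaussian and mutually independent;
- **(ii)** the outcomes are sub-Gaussian and arbitrarily dependent;
- **(iii)** the outcome vector is $C$-sub-Gaussian for a known matrix $C$ (Degenne and Perchet, 2016).

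They analyze Combinatorial Thompson Sampling (CTS) in these settings. For independent outcomes in $[0,1]$, they use the binarization of Agrawal and Goyal (2012), which replaces each outcome by a Bernoulli variable with the same mean. For (iii), they identify two obstacles: the outcomes are dependent, and no analogous device makes them Gaussian. They work around both with a stochastic dominance argument, tailored to CTS with a factorized Gaussian prior and an inflated variance.

This raises a broader question. *Can dependent sub-Gaussian outcomes be made Gaussian while an arbitrary policy is running, at almost no cost?* We show that they can, even in a setting with no repeated samples from a common law:

- **(iv)** the observed outcomes are $C$-sub-Gaussian *conditionally on the past*, and their law is otherwise chosen by an adversary.

This is the vector form of the usual noise assumption for linear bandits (Abbasi-Yadkori et al., 2011). Table 1 compares our result with earlier approaches.

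**Table 1.** Ways of handling an unknown noise law. Our result is in bold.

| Technique | Noise | Policies | Conclusion |
|---|---|---|---|
| Binarization | bounded, independent arms | all | exact Bernoulli outcomes |
| Stochastic dominance | (iii) | CTS-GAUSSIAN | regret bound with an exponential additive term |
| Diffusion limits | i.i.d., gaps of order $T^{-1/2}$ | classes of MAB policies | limit as $T\to\infty$ |
| **Theorem 2** | **(iv)** | **all** | **factor $1+\eta$ on every event, at all horizons** |

**Further related work.** Zhang and Combes (2024) give a variant of CTS with a polynomial additive term. Cuvelier et al. (2021) study asymptotically optimal policies for independent Gaussian outcomes. Perrault, Perchet and Valko (2020) and Zhou et al. (2024) design specific policies for an unknown covariance. Kuang and Wager (2024) and Adusumilli (2025) obtain Gaussian limits for MAB with shrinking gaps. Such limits do not control the events of probability $1/T$ that determine logarithmic regret.

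Outside bandits, Lou et al. (2024) convert samples from specified location families into approximately Gaussian ones. The sampler of Chen et al. (2026), applied to a quadratic potential, does this for i.i.d. samples from an unknown light-tailed law, with an overhead in sample size. Both results are in total variation. Bobkov and Götze (2025) prove a central limit theorem for the supremum of the density ratio of i.i.d. sums, which is the kind of comparison we need. None of these three works treats adaptive designs with martingale noise.

### 1.1 Contributions

Our main result, Theorem 1, converts martingale noise into Gaussian noise in any adaptive linear experiment. The conversion runs in real time, and its error is multiplicative and uniform over the infinite horizon. Theorem 2 deduces that every guarantee for Gaussian semi-bandits holds in setting (iv), for any action space and reward function. Theorem 3 makes any Gaussian policy adaptive to an unknown covariance. Theorem 4 removes the initialization and allows changing action sets. The additive terms are polynomial in $n$ and $1/\eta$, but their degree is large and we have not optimized it.

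## 2 Model

We write $\|\cdot\|$ for the Euclidean or operator norm and $\varphi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$, with $\varphi=\varphi_I$. Running times count real arithmetic operations and Gaussian draws.

**Semi-bandits.** The mean vector $\mu^*\in\mathbb R^n$ is unknown. Playing $A$ at round $t$ reveals $X_{A,t}\in\mathbb R^A$ and earns $r(A,\mu^*)$, where $r$ is arbitrary. Let $\Delta(A)=\max_{A'}r(A',\mu^*)-r(A,\mu^*)$ and $\Delta_{\max}=\max_A\Delta(A)$. The regret is $R_T(\pi)=\mathbb E\sum_{t\le T}\Delta(A_t)$. For each arm, the agent knows an action containing it.

**Assumption 1.** The agent knows a symmetric matrix $C$ whose principal blocks $C_A$, $A\in\mathcal A$, are positive definite. Conditionally on the past and on $A_t=A$,
$$\mathbb E\, e^{\lambda^\top(X_{A,t}-\mu^*_A)}\le e^{\lambda^\top C_A\lambda/2}\qquad\text{for all }\lambda\in\mathbb R^A .$$

This covers (i)–(iii); for (ii), see Proposition 1 of Perrault, Boursier, Perchet and Valko (2020). Rescale the arms so that $C$ has unit diagonal, and let $\chi$ be a known bound on the ratio of the largest to the smallest eigenvalue among the blocks. If $C$ is diagonal, then $\chi=1$. We write $R^C_T(\pi)$ for the regret when each $X_{A,t}$ is a fresh draw from $\mathcal N(\mu^*_A,C_A)$.

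**Linear experiments.** More generally, at round $t$ a matrix $M_t$ with $n$ columns is selected, producing the *raw observation*
$$O_t=M_t\mu^*+\xi_t .$$
Set $J_t=M_t^\top M_t$ and $V_t=\sum_{s\le t}J_s$.

**Assumption 2.** The law of $\xi_t$ is an arbitrary measurable function of everything generated before it. For a known $\kappa\ge0$, this law always satisfies
$$\mathbb E\,e^{\lambda^\top\xi_t}\le e^{\|\lambda\|^2/2}\qquad\text{whenever }\kappa\|\lambda\|\le1. \tag{1}$$

The case $\kappa=0$ is sub-Gaussian noise, and $\kappa>0$ allows exponential tails.

**Assumption 3.** The first $T_0$ matrices are fixed in advance, $V_{T_0}\succ0$, and $\operatorname{tr}(V_{T_0}^{-1}J_t)\le\varepsilon_0$ for every matrix that can be selected at any round $t\ge1$.

A *filter* reads the raw observations and emits a *synthetic observation* $\tilde O_t$ in each round $t>T_0$. A *client* selects $M_t$ using the earlier synthetic observations and its own randomness. It never sees the raw ones. The *trajectory* consists of $(M_t,\tilde O_t)_{t>T_0}$ and the client's randomness.

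We fix $\eta\in(0,1]$ and put $\sigma^2=1+\eta$ and $\alpha=\eta/20$. Let $\mathbb P^{\mathcal N}$ be the law of the trajectory when each $\tilde O_t$ is a fresh draw from $\mathcal N(M_t\mu^*,\sigma^2I)$.

## 3 Turning martingale noise into Gaussian noise

The filter groups rounds into *pools*. Algorithm 1 turns a full pool into one nearly Gaussian vector. Algorithm 2 adds these vectors to a reserve $(W,Z)$, from which it draws the synthetic observations. Its parameters are $\rho_0=0$ and, for $j\ge1$,
$$b_j=\Big\lceil\frac{\alpha2^j}{8j^2\varepsilon_0}\Big\rceil,\qquad \rho_j=\frac{\alpha^2}{128\,nj^5},\qquad \varepsilon_j=\frac{2^{1-j}\varepsilon_0}{\rho_j}.$$

> **Algorithm 1** COMPLETE
>
> **Input:** $(M_s,O_s,H_s)_{s\in\mathcal P}$ and $\varepsilon$.
> 1. Let $\hat\mu$ minimize $\sum_s\|O_s-M_s\mu\|^2$. Set $\hat\zeta_s=H_s(O_s-M_s\hat\mu)$ and $\hat Q=\sum_s\hat\zeta_s\hat\zeta_s^\top$.
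> 2. Set $\Gamma=I-\hat Q$ if $\hat Q\preceq(1-\alpha)I$, and $\Gamma=I$ otherwise.
> 3. Draw $G\sim\mathcal N(0,I_n)$ conditioned on $\|G\|^2\le8n\log(1/\varepsilon)$.
> 4. Return $Y=\sum_sH_sO_s+\Gamma^{1/2}G$.

> **Algorithm 2** FILTER
>
> **To close a pool $\mathcal P$ of level $j$ at round $t$:** set $U=\sum_{s\in\mathcal P}J_s$, $\Omega=(U+\rho_jV_t)/(1-4\alpha)$ and $H_s=\Omega^{-1/2}M_s^\top$. Obtain $Y$ from Algorithm 1 with $\varepsilon=\varepsilon_j$. Update $Z\leftarrow Z+U\Omega^{-1/2}Y$ and $W\leftarrow W+U\Omega^{-1}U$.
>
> **Initialization:** set $W=0$ and $Z=0$. Close the first $T_0$ rounds as a pool of level $0$.
>
> **For every round $t>T_0$:**
> 1. Draw a standard Gaussian $G_t$ and emit $\tilde O_t=M_tW^{-1}Z+(\sigma^2I-M_tW^{-1}M_t^\top)^{1/2}G_t$.
> 2. Update $Z\leftarrow Z-M_t^\top\tilde O_t/\sigma^2$ and $W\leftarrow W-J_t/\sigma^2$.
> 3. If $J_t\neq0$, add round $t$ to the open pool of the level $j\ge1$ satisfying $2^{-j}\varepsilon_0<\operatorname{tr}(V_{t-1}^{-1}J_t)\le2^{1-j}\varepsilon_0$. If this pool now has $b_j$ rounds, close it and open a new one.

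The amortized time per round is polynomial in the dimensions of the matrices.

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $\delta\in(0,1)$, and let Assumptions 2 and 3 hold with*
$$\frac1{\varepsilon_0}\ge c\left[\Big(\frac{(1+\kappa)n}{\eta^2}\Big)^{12}+\frac{\kappa^2n}{\eta^2}\log\frac1\delta\right]. \tag{2}$$
*Then Algorithm 2 is well defined. For every $\mu^*$, every client and every event $E$ about the infinite trajectory,*
$$\mathbb P(E)\le(1+\eta)\,\mathbb P^{\mathcal N}(E)+\delta .$$
*In particular, if $\kappa=0$, this holds with $\delta=0$, and $\mathbb Ef\le(1+\eta)\mathbb E^{\mathcal N}f$ for every measurable $f\ge0$.*

The proof is in Appendix A. We describe its three ingredients.

**Completing the quadratic variation** (Lemma 2). Completing a martingale to a fixed total variance is a classical proof device (see Bolthausen, 1982). Algorithm 1 carries it out on the data, using the *observed* quadratic variation, so the conditional variances need not be known. We show that the output density is pointwise at most a Gaussian density times a factor close to one. The far tails are controlled by truncating $G$.

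**Pooling by leverage** (Steps 1 to 3). A policy may sample different directions at very different rates, so no single schedule of batches suits them all. We group rounds by their leverage $\operatorname{tr}(V_{t-1}^{-1}J_t)$. Only $\mathcal O(nj^3/\eta)$ pools of level $j$ ever close, while their errors decay geometrically in $j$. The errors are therefore summable over the infinite horizon. Withdrawals from the reserve use Gaussian splitting, as in data fission (Leiner et al., 2025).

**Interleaved pools** (Step 4). Pools overlap in time, and the adversary may correlate them. Bounds on their separate output laws would not suffice. We instead dominate each conditional density by explicit supermartingales, in the spirit of Shafer and Vovk (2001). Different pools move in different rounds, so these bounds multiply.

None of the three relaxations in Theorem 1 can simply be dropped or reversed, as we prove in Appendix B.

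**Proposition 1.** *Let $n=1$ and $M_t=1$. Consider any filter with $1\le T_0<\infty$, and i.i.d. observations.*

*(a) Its first output cannot be exactly $\mathcal N(\mu^*,s^2)$ for all $1$-sub-Gaussian laws, whatever $s>0$.*

*(b) If $\mathbb P\le2\mathbb P^{\mathcal N}$ for all $1$-sub-Gaussian laws, then the target variance is at least $1$.*

*(c) Let $v=10^{-4}$. If $\mathbb P\le2\mathbb P^{\mathcal N}+\delta$, with target variance $2v$, for all laws on $[0,1]$ of variance at most $v$, then $\delta\ge10^{-8T_0}/4$.*

## 4 Regret bound for any policy in setting (iv)

Given a policy $\pi$, the policy $\pi^\circ$ first plays a fixed sequence of $T_0$ actions. It then plays exactly what $\pi$ requests, and answers with outcomes from Algorithm 2.

**Theorem 2.** *Under Assumption 1, with $T_0=\mathcal O(\chi m\,n^{13}\eta^{-24})$, every policy $\pi$ satisfies, for all $\mu^*$ and $T$,*
$$R_T(\pi^\circ)\le(1+\eta)\,R_T^{(1+\eta)C}(\pi)+T_0\Delta_{\max}.$$
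*Moreover, every event about the run of $\pi$ is at most $1+\eta$ times as likely as in the Gaussian problem with matrix $(1+\eta)C$.*

The filter makes no oracle calls, so it preserves computational efficiency. For diagonal $C$, the comparison is with *independent* Gaussian arms. The proof is in Appendix C.

For linear rewards $r(A,\mu)=\sum_{i\in A}\mu_i$, the inflation of $C$ is a change of scale. If a policy divides its inputs by $\sigma$, then its regret at $(\mu^*,\sigma^2C)$ is $\sigma$ times its original regret at $(\mu^*/\sigma,C)$. We use this in the next two paragraphs.

**Minimax regret.** Take linear rewards and means in a bounded set $\Theta$ that is star-shaped about $0$. Let $\mathcal V_T$ be the minimax regret under Assumption 1, and $\mathcal V_T^{\mathcal N}$ the Gaussian one. Then
$$\mathcal V_T^{\mathcal N}\le\mathcal V_T\le(1+\eta)^{3/2}\,\mathcal V_T^{\mathcal N}+T_0\sup_\Theta\Delta_{\max}.$$
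Hence $\mathcal V_T/\mathcal V_T^{\mathcal N}\to1$ whenever $\mathcal V_T^{\mathcal N}\to\infty$. This holds for every action space and every $C$, including those whose minimax rate is unknown.

**Instance-dependent regret.** Take linear rewards and $C=I/2$. For Gaussian outcomes, the optimal limit of $R_T/\log T$ among uniformly good policies is the Graves–Lai constant $g(\mu^*)$, and it is attained (see Cuvelier et al., 2021, Theorems 1 and 2). Since $g$ is homogeneous of degree $-1$, we obtain $\limsup R_T/\log T\le(1+\eta)^2g(\mu^*)$ throughout setting (iv).

**Correlated priors and sample paths.** Fix any prior on $\mu^*$, factorized or not. Let $\pi$ be CTS with the exact posterior for the Gaussian likelihood of covariance $(1+\eta)C$. Averaging Theorem 2 over the prior transfers every Bayesian regret bound, even if the true noise law depends on $\mu^*$. Credible sets miss $\mu^*$ with at most $1+\eta$ times their nominal probability, on average over the prior. For any policy, tail bounds transfer at all confidence levels, and almost-sure statements transfer with no loss.

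### 4.1 Unknown covariance

A sub-Gaussian matrix can be much larger than the covariance, and it is seldom known. Suppose instead that the outcome vectors are i.i.d. in $[0,1]^n$, with unknown covariance $\Sigma$. Suppose also that, for each pair of arms sharing an action, the agent knows one such action. For linear rewards, $n^2$ oracle calls find these actions.

Let $\mathcal C$ be the set of symmetric $C$ with $\Sigma_A\prec C_A\preceq\Sigma_A+\eta I$ for all $A\in\mathcal A$.

**Theorem 3.** *Let $(\pi_C)$ be any measurable family of policies, and let $T\ge2$. There is a policy that does not know $\Sigma$, runs one $\pi_C$ with polynomial overhead, and has regret at most*
$$(1+\eta)\sup_{C\in\mathcal C}R_T^{C}(\pi_C)+\operatorname{poly}(n/\eta)\,\Delta_{\max}\log T .$$

The last term contains no inverse gap. Up to this term, an unknown joint law is no harder than a Gaussian law with nearly the same covariance, revealed in advance. The proof is in Appendix C.

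### 4.2 Changing action sets

Now a finite set $\mathcal A_t$ is revealed at round $t$. Each action $a$ has a known matrix $M_a$ with $\operatorname{tr}(M_a^\top M_a)\le B^2$, where $B\ge1$, and a gap in $[0,\Delta_{\max}]$. Playing $a$ reveals $M_a\mu^*+\xi_t$. The sets are chosen by an adversary who may know $\mu^*$ and the past actions, but not the observations. This includes contextual linear bandits and sleeping semi-bandits, where an initialization may be impossible.

Let $\bar R_T^{\mathcal N}(\pi)$ be the largest regret of $\pi$ at $\mu^*$ against such adversaries when the noise is $\mathcal N(0,\sigma^2I)$.

**Theorem 4.** *Suppose that $\|\mu^*\|\le1$ and that Assumption 2 holds with $\kappa=0$. Every policy $\pi$ can be turned into a policy with regret at most*
$$(1+\eta)\,\bar R_T^{\mathcal N}(\pi)+\mathcal O\big(n^{14}\eta^{-24}\log^{14}(20nB/\eta)\big)\,\Delta_{\max}\qquad\text{for all }T.$$

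The proof is in Appendix D.

## 5 Conclusion and future work

Within a sub-Gaussian family, dependence across arms, dependence over time and ignorance of the noise law cost almost nothing relative to Gaussian noise. It is therefore enough to design and analyze policies in the Gaussian model.

Our additive terms are too large for practical use, and their optimal order is open. The results concern filtered policies and do not describe CTS run on raw outcomes. It would also be interesting to treat action sets that depend on raw observations, as in reinforcement learning.

## A Proof of Theorem 1

### A.1 Preliminary lemmas

The first lemma is a counting form of the elliptical potential lemma (cf. Lattimore and Szepesvári, 2020, Chapter 19).

**Lemma 1.** *Let $V\succ0$ and $U_1,\dots,U_k\succeq0$ be $n\times n$ matrices, and let $a\in(0,1]$ and $D\ge1$. Suppose that, for all $i$,*
$$\operatorname{tr}\big((V+U_1+\dots+U_{i-1})^{-1}U_i\big)\ge a,\qquad \operatorname{tr}(V^{-1}U_i)\le aD .$$
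*Then $k\le4n(1+\log D)/a$.*

*Proof.* Each $U_i$ multiplies the determinant by at least $1+a$. By the AM–GM inequality, the total factor is at most $(1+kaD/n)^n$. With $x=ka/n$, this gives
$$x\le2\log(1+x)+2\log D\le x/2+2+2\log D. \qquad\square$$

Call a law *admissible* if it satisfies (1), and put $K=1+\kappa$. An admissible law is centered and has covariance at most $I$. For every unit vector $u$, it satisfies
$$\mathbb Ee^{|u^\top\xi|/K}\le4,\qquad \mathbb E|u^\top\xi|^3\le24K^3. \tag{3}$$

Number the rounds of a pool $s=1,\dots,b$. A *test* is a product $\prod_sf_s(\xi_1,\dots,\xi_s)$ of nonnegative measurable functions such that, whatever the earlier arguments, $f_s$ has mean at most $1$ in $\xi_s$ under every admissible law.

A function has *price* at most $v$ if it is pointwise bounded by a finite nonnegative combination of tests whose coefficients sum to at most $v$. Prices are subadditive. The price of an event is that of its indicator.

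**Lemma 2.** *There is a universal $c_1$ with the following property. Fix matrices $M_s,H_s$ such that*
$$\sum_sH_sH_s^\top\preceq(1-4\alpha)I,\qquad \operatorname{tr}(H_sH_s^\top)\le\varepsilon,\qquad w(\varepsilon):=c_1K^3n^{7/2}\alpha^{-8}\varepsilon^{5/11}\le1 .$$
*In Algorithm 1, let $k(y\mid\xi)$ be the density of $Y-\sum_sH_sM_s\mu^*$ given the noise. For every $y$, the price of $k(y\mid\cdot)$ is at most*
$$e^{w(\varepsilon)}\varphi(y)+\tau_\varepsilon(y),$$
*where $\tau_\varepsilon\ge0$ has integral at most $d(\varepsilon):=e^{-1/(4\kappa^2\varepsilon)}$. If $\kappa=0$, both $\tau_\varepsilon$ and $d(\varepsilon)$ are zero.*

*Proof.* Put $\zeta_s=H_s\xi_s$, $S_s=\sum_{i\le s}\zeta_i$ and $Q_s=\sum_{i\le s}\zeta_i\zeta_i^\top$, with $S=S_b$ and $Q=Q_b$. Put $a_s=\operatorname{tr}(H_sH_s^\top)$, so that $\sum_sa_s\le n$. Let $\Pi$ be the orthogonal projection onto the column space of the stacked $M_s$. The stacked residuals equal $(I-\Pi)\xi$, so $\Gamma$ depends only on the noise. Define
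$$R^2=8n\log(1/\varepsilon),\qquad L=2R^2/\alpha^2,\qquad \beta=KL\sqrt\varepsilon,\qquad w_0=K^3nL^{5/2}\alpha^{-3}\sqrt\varepsilon .$$
For $c_1$ large, $w_0\le w(\varepsilon)/1000$. Consequently,
$$\varepsilon\le\alpha^6,\qquad 6\beta\le\alpha,\qquad \frac{\alpha^2}{2\beta^2}\ge L,\qquad y_*:=\frac1{\kappa\sqrt\varepsilon}\ge\sqrt L ,$$
where $y_*=\infty$ if $\kappa=0$.

A standard Gaussian has norm above $R$ with probability at most $2^{n/2}e^{-R^2/4}\le\varepsilon$. Since $\alpha I\preceq\Gamma\preceq I$,
$$k(y\mid\xi)\le e^{2\varepsilon}\varphi_\Gamma(y-S)\,\mathbb I\{\|y-S\|\le R\}\le2(2\pi\alpha)^{-n/2}\,\mathbb I\{\|y-S\|\le R\}. \tag{4}$$
For a unit vector $u$ and $0\le\lambda\le y_*$, condition (1) shows that the factors
$$\exp\big(\lambda u^\top\zeta_s-\lambda^2\|H_s^\top u\|^2/2\big) \tag{5}$$
define a test.

**Large $y$.** Suppose $\|y\|\ge R/\alpha$, and set $u=y/\|y\|$. The indicator in (4) forces $u^\top S\ge(1-\alpha)\|y\|$. Using (5) with $\lambda=\min(\|y\|,y_*)$, its price is at most
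$$\exp\big(-\lambda(1-\alpha)\|y\|+(1-4\alpha)\lambda^2/2\big)\le\exp\big(-(\tfrac12+\alpha)\lambda\|y\|\big).$$
If $\|y\|\le y_*$, the price of $k$ is therefore at most $2\alpha^{-n/2}e^{-R^2/\alpha}\varphi(y)\le\varphi(y)$. Otherwise it is at most
$$\tau_\varepsilon(y):=2(2\pi\alpha)^{-n/2}e^{-y_*\|y\|/2}\,\mathbb I\{\|y\|>y_*\}.$$
We have $\int e^{-y_*\|y\|/4}dy\le(8\sqrt n/y_*)^n$ and $y_*\ge4\sqrt n/\alpha$. Hence $\int\tau_\varepsilon\le e^{-y_*^2/4}=d(\varepsilon)$.

**A good event.** From now on, $\|y\|\le R/\alpha$. Let $\mathfrak G$ be the intersection of
$$\mathfrak G_1=\{\max_s\|\zeta_s\|\le\beta\},\qquad \mathfrak G_2=\{\max_s\|S_s\|\le4\sqrt L\},$$
$$\mathfrak G_3=\{Q\preceq(1-2\alpha)I\},\qquad \mathfrak G_4=\{\|\Pi\xi\|\le2KL\}.$$
We bound the price of each failure.

- If $\|\zeta_s\|>\beta$, then some coordinate satisfies $|\zeta_{s,i}|>KL\sqrt{\varepsilon/a_s}\,\|H_s^\top e_i\|$. By (3), this has price at most $4ne^{-L\sqrt{\varepsilon/a_s}}\le4ne^{-L}a_s/\varepsilon$. So $\neg\mathfrak G_1$ has price at most $4n^2e^{-L}/\varepsilon$.

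- For each $u$ in a $1/2$-net of the sphere, use (5) with $\lambda=\sqrt L$. Replace the remaining factors by $1$ once $u^\top S_s>2\sqrt L$. This shows that $\neg\mathfrak G_2$ has price at most $5^ne^{-L}$.

- For a unit $u$, put $z_s=\min\{(u^\top\zeta_s)^2,\beta^2\}$ and $\lambda=\alpha/\beta^2$. Since $e^x\le1+(1+\alpha)x$ on $[0,\alpha]$, the factors $\exp(\lambda z_s-(1+\alpha)\lambda\|H_s^\top u\|^2)$ define a test. If $\sum_sz_s>1-5\alpha/2$, this test exceeds $e^{\lambda\alpha/2}\ge e^L$. The maximum of $u^\top Qu$ over an $\alpha/4$-net is at least $(1-\alpha/2)\|Q\|$. So $\mathfrak G_1\wedge\neg\mathfrak G_3$ has price at most $(9/\alpha)^ne^{-L}$.

- The range of $\Pi$ has dimension at most $n$. For $u$ in a $1/2$-net of its unit sphere, use the test $\exp(u^\top\xi/K-1/(2K^2))$. So $\neg\mathfrak G_4$ has price at most $2\cdot5^ne^{-L}$.

The total is at most $5\varepsilon^{-2n}e^{-L}$. By (4), we also have $k\le2\alpha^{-n/2}e^{L/4}\varphi(y)$. Since $L\ge6400\,n\log(1/\varepsilon)$, the price of $k\,\mathbb I\{\neg\mathfrak G\}$ is at most $\varepsilon\varphi(y)$.

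**Replacing $\hat Q$ by $Q$.** On $\mathfrak G$, the matrix with columns $\zeta_s$ has norm at most $1$. It differs from the matrix with columns $\hat\zeta_s$ by at most $\sqrt\varepsilon\|\Pi\xi\|\le2\beta$ in Frobenius norm. Hence $\|\hat Q-Q\|\le6\beta\le\alpha$, and $\Gamma=I-\hat Q$.

Every matrix on the segment between $I-\hat Q$ and $I-Q$ is at least $\alpha I$. Differentiating the log-density along this segment gives, when $\|y-S\|\le R$,
$$\log\frac{\varphi_\Gamma(y-S)}{\varphi_{I-Q}(y-S)}\le3\beta\Big(\frac n\alpha+\frac{R^2}{\alpha^2}\Big)\le6\beta L\le6w_0 . \tag{6}$$

**Telescoping.** Let $h_s=(I-Q_{s-1})^{-1}(y-S_{s-1})$ if this vector exists and has norm at most $3\sqrt L/\alpha$. Otherwise let $h_s=0$. On $\mathfrak G$, the first case always applies. Set $p_s=h_s^\top\zeta_s$ and, on $\mathfrak G$, set $q_s=\zeta_s^\top(I-Q_{s-1})^{-1}\zeta_s$.

On $\mathfrak G$ we have $|p_s|\le3w_0\le1/2$ and $q_s\le\|\zeta_s\|^2/(2\alpha)\le1/2$. The rank-one update formulas for the inverse and the determinant give
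$$\begin{aligned}\log\frac{\varphi_{I-Q_s}(y-S_s)}{\varphi_{I-Q_{s-1}}(y-S_{s-1})}&=-\tfrac12\log(1-q_s)+p_s-\frac{q_s}2-\frac{(p_s-q_s)^2}{2(1-q_s)}\\&\le p_s-p_s^2/2+p_sq_s\\&\le\log(1+p_s)+|p_s|^3+|p_s|q_s .\end{aligned}$$
Here we used $-\log(1-q)\le q+q^2$ for $0\le q\le1/2$. Moreover,
$$\sum_s\big(|p_s|^3+|p_s|q_s\big)\le29L^{3/2}\alpha^{-3}\,\beta\operatorname{tr}Q\le29w_0 .$$
Combining this with (4) and (6),
$$k(y\mid\xi)\,\mathbb I\{\mathfrak G\}\le e^{2\varepsilon+35w_0}\,\varphi(y)\prod_s(1+p_s)^+ .$$

Now $(1+p)^+\le1+p+|p|^3$, and $h_s$ depends only on earlier noises. By (3), the $s$-th factor has mean at most $1+648K^3L^{3/2}\alpha^{-3}a_s^{3/2}$ under every admissible law. As $\sum_sa_s^{3/2}\le n\sqrt\varepsilon$, the product has price at most $e^{648w_0}$.

The price of $k$ is thus at most $(e^{2\varepsilon+683w_0}+\varepsilon)\varphi(y)\le e^{w(\varepsilon)}\varphi(y)$. $\square$

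### A.2 Main proof

Steps 1 and 2 are deterministic. They hold for every sequence of matrices allowed by Assumption 3.

**Step 1: counting the pools.** Apply Lemma 1 to the rounds of level $j\ge1$, with $V=V_{T_0}$, $a=2^{-j}\varepsilon_0$ and $D=2^j$. This is legitimate because omitting the other rounds only increases the leverages. There are at most $8nj2^j/\varepsilon_0$ such rounds, so at most $N_j=64nj^3/\alpha$ pools of level $j$ ever close. In particular,
$$\sum_{j\ge1}N_j\rho_j\le\alpha. \tag{7}$$

Since $\varepsilon_j=256\,nj^52^{-j}\varepsilon_0/\alpha^2$, we have, for universal constants $c',c''>0$,
$$w(\varepsilon_0)+\sum_jN_jw(\varepsilon_j)\le c'K^3n^{9/2}\alpha^{-9}\Big(\frac{n\varepsilon_0}{\alpha^2}\Big)^{5/11}\le\alpha, \tag{8}$$
$$d(\varepsilon_0)+\sum_jN_jd(\varepsilon_j)\le\frac{c'n}\alpha\sum_{j\ge1}j^3\exp\Big(-\frac{c''\alpha^2j}{\kappa^2n\varepsilon_0}\Big)\le\frac\delta4 . \tag{9}$$
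In both lines, the last inequality follows from (2) with $c$ large.

Every pool satisfies the hypotheses of Lemma 2. Indeed, $\sum_sH_sH_s^\top=\Omega^{-1/2}U\Omega^{-1/2}\preceq(1-4\alpha)I$. Also $\operatorname{tr}(\Omega^{-1}J_s)\le\varepsilon_j$, because $\Omega\succeq\rho_jV_{s-1}$ for $j\ge1$ and $\Omega\succeq V_{T_0}$ for $j=0$.

**Step 2: the reserve stays positive.** A round $s<t$ of level $j$ has $J_s\preceq2^{1-j}\varepsilon_0V_{t-1}$. An open pool has at most $b_j-1$ rounds. So the pools open at the start of round $t$ have total matrix at most $\sum_j\frac{\alpha}{4j^2}V_{t-1}\preceq\alpha V_{t-1}$.

For positive semidefinite $U,F$ with $U+F\succ0$,
$$U(U+F)^{-1}U=U-F+F(U+F)^{-1}F\succeq U-F .$$
By (7), the total added to $W$ before round $t$ is therefore at least $(1-4\alpha)(1-2\alpha)V_{t-1}\succeq(1-6\alpha)V_{t-1}$.

The total subtracted up to and including round $t$ is at most
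$$(V_{t-1}+J_t)/\sigma^2\preceq(1+\alpha)(1-10\alpha)V_{t-1}\preceq(1-9\alpha)V_{t-1}.$$
Hence $W-J_t/\sigma^2\succ0$ at every withdrawal. This implies $\sigma^2I-M_tW^{-1}M_t^\top\succ0$, so the algorithm is well defined.

**Step 3: the ideal process.** Replace each pool output by $Y=\Omega^{-1/2}U\mu^*+y$, where $y$ is a fresh standard Gaussian. The pools and $W$ are functions of the selected matrices. We claim that, given the trajectory so far, $Z\sim\mathcal N(W\mu^*,W)$.

Closing a pool preserves the claim, since it adds an independent $\mathcal N(U\Omega^{-1}U\mu^*,U\Omega^{-1}U)$ vector.

At a withdrawal, $(Z,\tilde O_t)$ is jointly Gaussian, with $\tilde O_t\sim\mathcal N(M_t\mu^*,\sigma^2I)$ and $\operatorname{Cov}(Z,\tilde O_t)=M_t^\top$. So $Z-M_t^\top\tilde O_t/\sigma^2$ is independent of $\tilde O_t$. Its law is $\mathcal N(W'\mu^*,W')$, where $W'=W-J_t/\sigma^2$.

The claim follows by induction, and the ideal trajectory has law $\mathbb P^{\mathcal N}$.

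**Step 4: comparing the two processes.** Fix a horizon $T$. Condition on the client's randomness and on all the $G_t$. This leaves the rule that generates the noise unchanged.

Number the pools $\mathcal P_0,\mathcal P_1,\dots$ in closing order, and let $y_i$ be the centered output $Y-\Omega^{-1/2}U\mu^*$ of pool $i$. The client sees no raw observation. Hence the trajectory up to the closing of pool $i$, and the rounds and matrices of that pool, are functions of $y_0,\dots,y_{i-1}$. These functions are the same in the real and ideal processes.

Let $\mathbf y=(y_0,\dots,y_\ell)$ be a possible sequence of outputs up to time $T$. Its ideal density is $\prod_i\varphi(y_i)$. By Tonelli's theorem, its real density is
$$\mathbb E_{\mathbf y}\prod_ik_i\big(y_i\mid(\xi_s)_{s\in\mathcal P_i}\big),$$
where $\mathbb E_{\mathbf y}$ generates the noise by the adversary's rule with the pool outputs frozen at $\mathbf y$. Under $\mathbb E_{\mathbf y}$, the pools and matrices are deterministic, and all conditional noise laws are admissible.

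The pools are disjoint. A product of one test per pool therefore has at most one factor per round, and its expectation is at most $1$. Expanding the bounds of Lemma 2 shows that the real density is at most
$$\prod_i\big(e^{w_i}\varphi(y_i)+\tau_i(y_i)\big),$$
where $w_i,\tau_i,d_i$ are the quantities of Lemma 2 for pool $i$.

The $i$-th factor has mass at most $e^{w_i+d_i}$. After normalization, it is a mixture of $\varphi$ and another density of weight at most $d_i$. Consider the process that draws its pool outputs from these mixtures. By (9), it can be coupled to agree with the ideal process except with probability $\delta/4$. By (8) and (9), every event $E$ determined by time $T$ thus satisfies
$$\mathbb P(E)\le e^{\alpha+\delta/4}\big(\mathbb P^{\mathcal N}(E)+\delta/4\big)\le(1+\eta)\mathbb P^{\mathcal N}(E)+\delta .$$
Averaging removes the conditioning. The monotone class theorem extends the inequality to the infinite trajectory. $\square$

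## B Proof of Proposition 1

(a) We use a rare outlier, as in the lower bound of Chen et al. (2026). Fix $x>0$. Let $X=x$ with probability $p$, and $X=0$ otherwise.

This law is $1$-sub-Gaussian for small $p$. For $|\lambda|\ge2x$, we have $\lambda(X-px)\le\lambda^2/2$. For $|\lambda|\le2x$, the centered log-moment generating function is at most $p(e^{\lambda x}-1-\lambda x)$, which is at most $\lambda^2/2$ when $p$ is small.

The laws of the first output under this law and under the point mass at $0$ differ by at most $p(T_0+1)$ in total variation. The two Gaussian targets differ by $(1+o(1))px/(s\sqrt{2\pi})$ as $p\to0$. This is a contradiction for large $x$.

(b) Take $\mathcal N(\mu^*,1)$ observations with $\mu^*\in\{0,1\}$, and let the target variance be $s^2$. Thresholding the average of $T$ outputs at $1/2$ errs with probability at most $2e^{-T/(8s^2)}$. The best test based on $T+T_0$ raw observations has average error $e^{-(1+o(1))T/8}$. Hence $s^2\ge1$.

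(c) We may assume $\delta\le1/4$. Let $E$ be the event that the first $T_0$ outputs average at most $1/2$. Under the point mass at $0$, the guarantee applied to $\neg E$ gives $\mathbb P(E)\ge1/2$.

Under $\mathrm{Bernoulli}(1-v)$, the first $2T_0$ observations are all zero with probability $v^{2T_0}$. So under this law,
$$v^{2T_0}/2\le\mathbb P(E)\le2e^{-600T_0}+\delta ,$$
which gives the claim. $\square$

## C Proofs of Theorems 2 and 3

**Theorem 2.** Let $E_A$ be the matrix that selects the coordinates in $A$. When $A_t=A$, give the filter
$$M_t=C_A^{-1/2}E_A,\qquad O_t=C_A^{-1/2}X_{A,t},$$
and give $\pi$ the vector $C_A^{1/2}\tilde O_t$. Assumption 2 holds with $\kappa=0$.

Choose $\varepsilon_0$ with equality in (2). For each arm, play an action containing it $N=\lceil m\chi/\varepsilon_0\rceil$ times. Leverages are invariant under rescaling of the arms, so we may take $C$ with unit diagonal. If the blocks have eigenvalues in $[\lambda_-,\lambda_+]$, then $V_{T_0}\succeq NI/\lambda_+$ and $\operatorname{tr}J_t\le m/\lambda_-$. Thus Assumption 3 holds with $T_0=nN$.

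The initialization costs at most $T_0\Delta_{\max}$. To conclude, apply Theorem 1 to the sum of the gaps of the first $T$ requests of $\pi$. $\square$

**Theorem 3.** For independent outcome vectors $X,X'$, the variable $(X_i-X_i')(X_j-X_j')/2$ is bounded and has mean $\Sigma_{ij}$. Play each of the at most $n^2$ known actions $\mathcal O(m^2\eta^{-2}\log(nT))$ times. By Hoeffding's inequality, with probability at least $1-1/T$, this gives a symmetric estimate $\hat\Sigma$ that is within $\eta/(8m)$ of $\Sigma$ on every entry of every block.

Condition on a successful estimation phase, and set $C'=\hat\Sigma+\eta I/4$. Then
$$\Sigma_A+\tfrac\eta8I\preceq C'_A\preceq\Sigma_A+\tfrac{3\eta}8I .$$

Put $\eta'=\eta/(2m)$. If $\sqrt m\|\lambda\|\le\eta'$, then $z=\lambda^\top(X_A-\mu^*_A)$ satisfies $|z|\le\eta'$, so $e^z\le1+z+(1+\eta')z^2/2$. Since $\|\Sigma_A\|\le m/4$,
$$\mathbb Ee^z\le e^{(1+\eta')\lambda^\top\Sigma_A\lambda/2}\le e^{\lambda^\top C'_A\lambda/2}.$$
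After whitening by $C'_A$, Assumption 2 therefore holds with $\kappa=6(m/\eta)^{3/2}$. The ratio $\lambda_+/\lambda_-$ for the blocks of $C'$ is at most $5m/\eta$. Also, $C=(1+\eta')C'$ belongs to $\mathcal C$.

Run $\pi_C$ as in the previous proof, with accuracy $\eta'$ and $\delta=1/T$. By (2), the initialization lasts $\operatorname{poly}(n/\eta)\log T$ rounds. Integrating the bound of Theorem 1 over the tails of the cumulative gap, the subsequent regret is at most $(1+\eta')R_T^C(\pi_C)+\Delta_{\max}$.

A failed estimation phase contributes at most $\Delta_{\max}$ in expectation. In that case, the policy plays arbitrarily whenever a step is undefined. $\square$

## D Proof of Theorem 4

Set
$$v=\alpha^2/n,\qquad \bar n=c_2n\log(nB/\alpha),\qquad \varepsilon_0=c_3(\eta^2/\bar n)^{12},\qquad b_0=\lceil2\bar n/\varepsilon_0\rceil .$$
Here $c_3$ is a small universal constant, and $c_2$ is then taken large enough that
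$$4n\big(1+\log(b_0B^2/v)\big)\le\bar n. \tag{10}$$
Replace $n$ by $\bar n$ in the definition of $\rho_j$.

**The modified filter.** Start with $V=W=vI$ and $Z\sim\mathcal N(0,(1-\alpha/n)vI)$.

If every available action satisfies $\operatorname{tr}(V^{-1}M_a^\top M_a)\le\varepsilon_0$, pass the round to $\pi$. Treat it as in Algorithm 2, and add $J_t$ to $V$.

Otherwise, play an action that violates this condition, hide the round from $\pi$, and put it on a waiting list. When the list has $b_0$ rounds, prune it as follows. With $U$ the sum of the matrices $J_s$ still on the list, discard any round with $\operatorname{tr}((V+U)^{-1}J_s)>\varepsilon_0$, and repeat until there is none. Call the remaining rounds a *core*. Add their sum $U$ to $V$, close the core as a separate pool of level $1$, and empty the list.

**Few rounds are hidden.** Apply Lemma 1 to the rounds discarded from one list, in reverse order, with base matrix $vI$, $a=\varepsilon_0$ and $D=B^2/(v\varepsilon_0)$. By (10), at most $\bar n/\varepsilon_0$ rounds are discarded. Each core therefore has at least $\bar n/\varepsilon_0$ rounds.

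On arrival, each of these rounds had leverage above $\varepsilon_0$ with respect to a matrix that dominates $vI$ plus all earlier cores. So Lemma 1 applies to the sequence of cores, with $a=1$ and $D=b_0B^2/v$. By (10), there are at most $\bar n$ cores. In total, at most $(\bar n+1)b_0=\mathcal O(\bar n^{14}\eta^{-24})$ rounds are hidden.

**The comparison still holds.** In Step 1, use the base matrix $vI$ and $D=2^jB^2/(v\varepsilon_0)$. This gives at most $64\bar nj^3/\alpha$ ordinary pools of level $j$. By the pruning rule, each core satisfies Lemma 2 with $\varepsilon_1=\varepsilon_0/\rho_1$. With the cores included, (7) remains true, and so does (8) for $c_3$ small.

Step 2 is unchanged, with the current $V$ in place of $V_{t-1}$.

In Step 3, start the ideal process from $Z\sim\mathcal N(v\mu^*,vI)$. With $\gamma=\alpha/n$, the ratio of the real initial density to the ideal one is at most
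$$(1-\gamma)^{-n/2}\exp\big(v\|\mu^*\|^2/(2\gamma)\big)\le e^{3\alpha/2}.$$
The adversary choosing the action sets, the rule for hidden rounds and $\pi$ together form a client. Step 4 therefore gives $\mathbb P\le e^{5\alpha/2}\mathbb P^{\mathcal N}\le(1+\eta)\mathbb P^{\mathcal N}$.

**Regret.** The hidden rounds and the matrix $V$ depend only on past action sets and actions. In the ideal process, $\pi$ thus faces Gaussian noise and an adversary of the allowed kind, who simulates the hidden rounds. The first $T$ rounds passed to $\pi$ cost at most $(1+\eta)\bar R_T^{\mathcal N}(\pi)$ in the real process. Each hidden round costs at most $\Delta_{\max}$. $\square$
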